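# Nearly Tight Quantum Bounds for Testing Equal Means in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Xu, Zheng and Li showed that $\tilde O(1/\epsilon)$ quantum queries suffice to test whether $m$ distributions on $\{0,\dots,n\}$ have $\gamma$-similar means. This is quadratically fewer than a classical tester needs. We ask how far the speedup extends when each sample has $d$ arbitrarily correlated coordinates. For equal means, and more generally for $\gamma$ up to about $\epsilon/d^{1/4}$, we prove that the quantum query complexity is
$$\tilde\Theta\left(\min\left\{\frac{d^{1/4}}{\epsilon},\frac1{\epsilon^2}\right\}\right)$$
for all $m\ge2$, all $n\ge1$ and all sufficiently small $\epsilon$. Here the tilde hides powers of $\log(d/\epsilon)$. The upper bound beats the $\sqrt d/\epsilon$ cost of estimating the means or searching over the coordinates. The lower bound holds for every $\gamma\le1/2$ and leaves no polynomial speedup in the equal-means problem once $d\ge\epsilon^{-4}$. For $9\epsilon\le\gamma\le1/2$ we also prove a lower bound of $\Omega(\min\{m,d\}^{1/3}/\epsilon)$, so the upper bound cannot extend to all $\gamma$.

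## 1 Introduction

Access to a circuit that generates a distribution often lets a quantum algorithm test it faster than independent samples allow. Uniformity and closeness are the standard examples [BHH11, GL20, CKO25].

For a collection of distributions, Levi, Ron and Rubinfeld [LRR14] introduced the problem of testing similar means. When the tester chooses which distribution to sample, they showed that $\tilde\Theta(1/\epsilon^2)$ samples are necessary and sufficient. Gao, Xu, Zheng and Li [GXZL26] gave a quantum tester with $\tilde O(1/\epsilon)$ queries and a lower bound of $\Omega(1/\epsilon)$. They also studied a model with randomly selected indices, which was taken up again in [Sen26]. These results concern a single numerical quantity.

We consider $d$ quantities at once. Let $\mathcal D=(D_1,\dots,D_m)$ be distributions on $\{0,\dots,n\}^d$, and let $\mu_i=\mathbb E_{X\sim D_i}[X/n]$. The collection has *$\gamma$-similar means* if $\|\mu_i-\mu_{i'}\|_\infty\le\gamma$ for all $i,i'$. It is *$\epsilon$-far* if every collection $\mathcal D^*$ with $\gamma$-similar means satisfies $\frac1m\sum_i\|D_i-D_i^*\|_1>\epsilon$. A tester must accept in the first case and reject in the second, each with probability at least $2/3$. For $d=1$ this is the problem of [LRR14, GXZL26].

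Even for $m=2$, the previous methods known to us give only $\tilde O(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ queries. The first term comes from Grover search over the coordinates or from multivariate mean estimation. For estimation, it is essentially optimal at high precision [CHJ22, HWM+22]. These methods lose their advantage at $d\approx\epsilon^{-2}$.

> *Up to what dimension does the quantum speedup for testing means survive?*

For equal means the answer is $d\approx\epsilon^{-4}$. We use the query model of [GXZL26].

**Definition 1.1 (Quantum query access).** The tester may apply a unitary $O_A$, its inverse and their controlled versions, where
$$O_A|i\rangle_1|0\rangle_{2,3}=|i\rangle_1\sum_x\sqrt{D_i(x)}\,|x\rangle_2|\varphi_{i,x}\rangle_3 .$$
For each $i$, the states $|\varphi_{i,x}\rangle$ are orthonormal and otherwise arbitrary. The query bound must hold for every size of register 3.

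Throughout, $m\ge2$, $n,d\ge1$, and $\epsilon$ is at most a small absolute constant. For a small absolute constant $c_0>0$, put
$$\gamma_0=\frac{c_0\,\epsilon}{d^{1/4}\log(d/\epsilon)} .$$

**Table 1. Quantum query complexity of testing $\gamma$-similar means.**

| Setting | Bound | Source |
|---|---|---|
| $d=1$ | $\tilde O(1/\epsilon)$ and $\Omega(1/\epsilon)$ | [GXZL26] |
| $m=2$ | $\tilde O(\sqrt d/\epsilon)$ | from [CHJ22] |
| $0\le\gamma\le\gamma_0$ | $\tilde O(\min\{d^{1/4}/\epsilon,\ 1/\epsilon^2\})$ | Theorem 3.2 |
| $0\le\gamma\le1/2$ | $\Omega(\min\{d^{1/4}/\epsilon,\ 1/(\epsilon^2\log(1/\epsilon))\})$ | Theorem 3.4 |
| $9\epsilon\le\gamma\le1/2$ | $\Omega(\min\{m,d\}^{1/3}/\epsilon)$ | Theorem 4.2 |

**Results for equal and nearly equal means.** The main step is an algorithm that decides whether a random vector in $[-1,1]^d$ has mean zero or has a coordinate with mean at least $\epsilon$ in absolute value. It uses $\tilde O(d^{1/4}/\epsilon)$ queries and assumes neither independence nor sparsity. A version that adapts to the variance gives the tester for all $m$ and $n$. The matching lower bound already holds for two product distributions with binary coordinates. The upper bounds count queries only; we do not claim a small gate count.

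**Results for a larger similarity parameter.** When $\gamma\ge9\epsilon$, a violation can be hidden in pairs of distributions, and the tester must solve a collision problem. For constant $\epsilon$ and $m\ge d$, the complexity rises from polylogarithmic to polynomial in $d$.

**Earlier ideas that we use.** Paying once for a stored set of samples and then updating it is the principle behind Ambainis's element distinctness algorithm [Amb07] and Belovs's learning graphs [Bel12]. Our sample weights resemble the wealth processes used to test a mean by betting [WR24]. Repairing a mean by removing an extreme quantile comes from [LRR14, GXZL26]. The main lower bound uses Zhandry's compressed oracle [Zha19] for nonuniform distributions, as in [HM23]. We compare its runs on two input distributions through a capped likelihood ratio. Related recent lower bounds for decision problems concern $k$-distinctness [Bel26] and moment matching [KMSS26].

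## 2 Preliminaries

### 2.1 Notations

Logarithms are natural, and $\tilde O$ hides powers of $\log(d/\epsilon)$. A *dyadic* number is an integer power of two. A *code* for a finitely supported random variable $z$ is a unitary $U$ such that a known measurement of $\psi=U|0\rangle$ in the computational basis produces $z$. A function $g(z)$ acts as a diagonal operator, so that
$$\langle\psi,g\psi\rangle=\mathbb Eg,\qquad \|g\psi\|^2=\mathbb E|g|^2 .$$

### 2.2 Testing Similar Means

Changing a distribution by $t$ in $\ell_1$ moves each coordinate of its normalized mean by at most $t/2$. This gives the following fact.

**Lemma 2.1.** *Suppose $\mathcal D$ contains $k$ disjoint pairs $\{i,i'\}$ with $\|\mu_i-\mu_{i'}\|_\infty\ge\gamma+x$. Then its distance from having $\gamma$-similar means is at least $2xk/m$.*

For the converse direction, let $F_1,\dots,F_{2d}$ list the *features* $X_j/n$ and $1-X_j/n$. Put
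$$f_{ij}=\mathbb E_{D_i}F_j,\qquad \bar f_j=\frac1m\sum_if_{ij},\qquad \alpha=\frac\epsilon8,\qquad c_j=\bar f_j+\alpha .$$

**Lemma 2.2.** *Let $\hat c_j\in[c_j,8c_j]$ be dyadic, and let $S\subseteq[2d]$. If $\mathcal D$ is $\epsilon$-far, then one of the following holds.*

*(I) There are dyadic $c\in[\alpha,16]$ and $\beta\in[\alpha/4,\min\{c,1/2\}]$ with this property. For an $\Omega\big(\epsilon c/(\beta\log^2(1/\epsilon))\big)$ fraction of the indices $i$, some $j\notin S$ has $\hat c_j=c$ and $f_{ij}-\bar f_j\ge\beta$.*

*(II) There are dyadic $t\in[\epsilon/(64d),1]$ and $\lambda\in[1,1/\alpha]$ with this property. An $\Omega\big(\epsilon/(dt\log^2(d/\epsilon))\big)$ fraction of the pairs $(i,j)\in[m]\times[2d]$ satisfy $j\in S$ and*
$$\mathbb E_{D_i}\min\{1,\lambda F_j\}\ge\lambda c_j+t/2 .$$

*Proof.* We remove mass from $D_i$ until every $F_j$ has integral at most $c_j$. For the features outside $S$, it suffices to remove uniformly the fraction
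$$u_i=\max_{j\notin S}\,(1-c_j/f_{ij})_+ ,$$
where an empty maximum is zero. For $j\in S$ with $f_{ij}>c_j$, remove mass at the largest values of $F_j$ until the integral equals $c_j$. Call this mass $t_{ij}$, and put $t_{ij}=0$ for all other pairs. Together these removals take at most $u_i+\sum_jt_{ij}$.

Now divide the remaining measure by $1+2\alpha$. The bounds $c_j/(1+2\alpha)$ of two complementary features sum to one. Their two deficits are therefore nonnegative and sum to the missing mass. Placing that mass on a suitable product distribution on $\{0,n\}^d$ meets every bound with equality.

All the repaired distributions have the same mean. Hence $\epsilon<2\,\mathbb E_i[u_i+\sum_jt_{ij}+2\alpha]$. So either $\mathbb E_iu_i>\epsilon/8$ or $\mathbb E_i\sum_jt_{ij}>\epsilon/8$.

Suppose the first holds. If $u_i>0$ is attained at $j$, put $c=\hat c_j$ and $\theta=f_{ij}-\bar f_j>\alpha$. Let $\beta$ be the largest dyadic number not exceeding $\min\{\theta,c\}/2$. Then
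$$u_i\le\min\{1,\theta/c_j\}\le32\beta/c .$$
There are $O(\log^2(1/\epsilon))$ pairs $(c,\beta)$, so (I) follows.

Suppose the second holds. For $t_{ij}>0$, let $h\in[c_j,1]$ be the value of $F_j$ at which the removal stops. The function
$$g(\lambda)=\mathbb E_{D_i}\min\{1,\lambda F_j\}-\lambda c_j$$
is concave, with $g(0)=0$ and $g(1/h)=t_{ij}$. So $g(\lambda)\ge t_{ij}/2$ for some dyadic $\lambda\in[1,1/\alpha]$.

The average of $t_{ij}$ over all pairs exceeds $\epsilon/(16d)$. Pairs with $t_{ij}<\epsilon/(32d)$ contribute less than half of it. Round the other $t_{ij}$ down to dyadic numbers $t$. One of the $O(\log^2(d/\epsilon))$ pairs $(t,\lambda)$ then gives (II). ∎

### 2.3 Quantum Subroutines

The estimators below succeed with probability at least $0.99$.

**Lemma 2.3 (Amplitude estimation and search [BHMT02]).** *If a circuit outputs 1 with probability $P$, then $O(1+1/x)$ uses estimate $\sqrt P$ within $x$.*

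*Consequently, suppose a $T$-query test can be run coherently on the items of a finite set. Then $O(Tq^{-1/2}\log(2/q))$ queries distinguish these two cases:*

- *every item is rejected with probability at most $1/3$;*
- *at least a $q$ fraction of the items are rejected with probability at least $2/3$.*

For the second statement, reduce the error to $q/100$ by majority vote and apply the first statement to a random item.

**Lemma 2.4 (Mean estimation [KO23, CHJ22]).** *Given a code for a real random variable of variance $V$, and $t\ge1$, its mean can be estimated within $\sqrt V/t$ with $O(t)$ uses. For a random vector in $\mathbb R^d$ with covariance matrix $\Sigma$, the mean can be estimated within $\sqrt{\operatorname{tr}\Sigma}/t$ in $\ell_\infty$ with $t\operatorname{polylog}(2dt)$ uses.*

**Lemma 2.5 (Singular value filtering [GSLW19]).** *Suppose $K/4$ is a block of a given unitary, $v$ is a given unit vector, and $0<\tau\le1$. With $O(1/\tau)$ uses of the unitary and its inverse, one can run a test that accepts with probability $\|q(\sqrt{K^\dagger K})v\|^2$. Here $|q|\le1$ on $[0,4]$, $q\ge0.99$ on $[0,\tau/2]$, and $|q|\le0.01$ on $[\tau,4]$.*

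## 3 Results for Equal and Nearly Equal Means

We first give a test for a single mean vector and use it to test a collection. We then prove the matching lower bound.

### 3.1 Upper Bound

**Where direct search loses.** Let $z\in[-1,1]^d$ have mean $\theta$, and suppose we want to detect a coordinate with $\theta_\ell\ge\beta$. Choose a random vector $a$ whose coordinates are nonzero with probability $p$, with random signs and size up to $L\approx1/\beta$. Weight each of $s$ samples by $1+\langle a,z\rangle/s$. These weights are typically positive if $s\approx L\sqrt{pd}$.

The expected product of the weights is $(1+\langle a,\theta\rangle/s)^s$. It equals one when $\theta=0$, and otherwise grows exponentially with $a_\ell$. Amplifying the event $a_\ell\ne0$ pays for all $s$ samples in every round, so it costs $s/\sqrt p\approx\sqrt d/\beta$.

**Keeping the samples.** Our algorithm lets $a$ vary while the samples remain stored. The cost becomes about $s+L/\sqrt p$, which is $d^{1/4}/\beta$ for $p\approx d^{-1/2}$. We implement this as a linear system that has an approximate solution of bounded norm when $\theta=0$, and has none when $\theta_\ell\ge\beta$.

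**The weights.** Let $U$ be a code for $z$, with $\psi=U|0\rangle\in\mathcal H$. Let $0<\beta\le1/2$ and $\beta\le\sigma^2\le100$. For large absolute constants $C_1,C_2$, put
$$L=\Big\lceil\frac{C_1\log(d/\beta)}\beta\Big\rceil,\qquad \Lambda=C_2\log\frac d\beta,\qquad s=\lceil\Lambda L(1+\sigma d^{1/4})\rceil,$$
$$p=\frac1{2\sqrt d},\qquad \eta=e^{-\Lambda/4}.$$
Draw $a\in\{-L,\dots,L\}^d$ with independent coordinates. Each is zero with probability $1-p$ and takes each other value with probability $p/(2L)$. Write $a'\sim a$ if $a'$ lies in this grid and $a'=a\pm e_j$ for some $j$.

Let $B(z)=1+\|z\|_2/(\sigma\sqrt d)$, and let $\hat B\in[1,3]$ be an estimate of $\mathbb EB$. Define
$$w_a(z)=\frac{B(z)+\operatorname{clip}(\langle a,z\rangle/s)}{\hat B},$$
where clip truncates to $[-B(z)/2,B(z)/2]$. Let $M_a$ be multiplication by $\sqrt{w_a}$. We have
$$\frac16\le w_a\le\frac32B,\qquad |w_{a\pm e_j}-w_a|\le\frac{|z_j|}s. \tag{1}$$
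For $a'\sim a$, the operator $T_{aa'}=(M_{a'}M_a^{-1})^{\otimes s}$ therefore has norm at most $e^3$.

**The linear system.** A vector $v$ consists of a scalar $v_0$ and vectors $v_{k,a}\in\mathcal H^{\otimes k}$ for $1\le k\le s$. We write $v_{0,a}=v_0$. Its norm is
$$\|v\|^2=|v_0|^2+\mathbb E_a\Big[\frac1s\sum_{k=1}^{s-2}\|v_{k,a}\|^2+\|v_{s-1,a}\|^2+\|v_{s,a}\|^2\Big].$$
Rescaling the components identifies this with an ordinary finite-dimensional state space. Let $|\varnothing\rangle$ have $v_0=1$ and all other components zero.

Define $\Delta v=(\delta_{k,a})$ and its norm by
$$\delta_{k,a}=(I\otimes M_a^{-1})v_{k,a}-v_{k-1,a}\otimes\psi,$$
$$\|\Delta v\|^2=\mathbb E_a\Big[\frac1s\sum_{k<s}\|\delta_{k,a}\|^2+\|\delta_{s,a}\|^2\Big].$$
Here $M_a^{-1}$ acts on the last tensor factor.

On the subspace where every $v_{s,a}$ is a symmetric tensor, consider the quadratic form
$$\mathcal E(v)=\mathbb E_a\sum_{a'\sim a}\|v_{s,a'}-T_{aa'}v_{s,a}\|^2 .$$
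Let $\Pi$ project onto the span of its eigenvectors with eigenvalue at most $\eta^{1/4}$. Once $\hat B$ is fixed, $\Pi$ does not depend on $U$. Finally, put
$$Kv=(\Delta\Pi v,\ (I-\Pi)v).$$

We can write $K=K_1-\tilde UK_2$. Here $K_1$ and $K_2$ are known operators with $\|K_1\|\le\sqrt6$ and $\|K_2\|\le1$, and $\tilde U$ applies $U$ to the last tensor factor at each level $k$. So $K/4$ is a block of a unitary that uses $U$ once.

**Algorithm 1: ZeroMean$(U,\beta,\sigma)$**

1. Estimate $(\mathbb E\|z\|_2^2/d)^{1/2}$ within $\sigma/3$. **Reject** if the estimate exceeds $3\sigma/2$.
2. Estimate $\mathbb EB$ within $1/(2s)$. Subtract $1/(2s)$ and truncate to $[1,3]$ to obtain $\hat B$.
3. Run the test of Lemma 2.5 on $K$ and $|\varnothing\rangle$ a large constant number of times, with $\tau$ a small constant multiple of $1/s$.
4. **Accept** if more than a $1/200$ fraction of the runs accept. Otherwise **reject**.

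**Theorem 3.1.** *Let $0<\beta\le1/2$ and $\beta\le\sigma^2\le100$, and let $z\in[-1,1]^d$ have mean $\theta$. Algorithm 1 uses the code*
$$O\left(\frac{1+\sigma d^{1/4}}{\beta}\log^2\frac d\beta\right)$$
*times. With probability at least $2/3$:*

*(a) it accepts if $\mathbb E\|z\|_2^2\le\sigma^2d$ and $\|\theta\|_\infty\le1/(2Ld^{1/4})$;*

*(b) it rejects if some $\ell$ satisfies $|\theta_\ell|\ge\beta$ and $\mathbb Ez_\ell^2\le\sigma^2|\theta_\ell|/\beta$.*

For $\sigma=1$, both second-moment conditions hold automatically.

*Proof.* **Preparation.** Assume that the estimates in Steps 1 and 2 succeed. Step 1 does not reject in case (a). If it does not reject, then $\mathbb E\|z\|_2^2\le4\sigma^2d$, so $\|B\psi\|\le3$. Step 2 then gives $\mathbb EB/\hat B\in[1,1+1/s]$. Put $r_a=\mathbb Ew_a$. We have
$$\tfrac12\le r_a\le2,\qquad \|w_a\psi\|\le\tfrac92. \tag{2}$$

Call a quantity *negligible* if it is at most $\eta^{1/8}$ times a fixed polynomial in $d,L,s$. Choosing $C_2$ last and large enough makes every such quantity below smaller than any required constant.

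Since $\cosh x\le1+x^2$ on $[-1,1]$,
$$\mathbb E_ae^{\langle a,y\rangle}\le\exp(pL^2\|y\|_2^2)\qquad\text{whenever }L\|y\|_\infty\le1. \tag{3}$$
Fix $z$ and let $\xi=\langle a,z\rangle/(sB(z))$. Taking $y=\pm\Lambda z/(sB(z))$ in (3) gives $\mathbb E_ae^{\Lambda|\xi|}\le2\sqrt e$. Since $xe^{-\Lambda x}$ decreases for $x\ge1/2$,
$$\mathbb E_a\big[|\xi|\mathbf 1_{|\xi|>1/2}\big]\le\sqrt e\,e^{-\Lambda/2}.$$
Multiplying by $B(z)$ and averaging over $z$ bounds the effect of clipping:
$$r_a=\frac{\mathbb EB}{\hat B}+\frac{\langle a,\theta\rangle}{\hat Bs}+\mathrm{err}_a,\qquad \mathbb E_a|\mathrm{err}_a|\le5\eta^2. \tag{4}$$

Call $a$ *regular* if $|\mathrm{err}_a|\le\eta$. It is irregular with probability at most $5\eta$. The probabilities of neighbouring grid points differ by a factor of at most $2L/p$. So the probability that $a$ or one of its neighbours is irregular is $O(dL\eta/p)$.

**Correctness in case (a).** Let $v_0=1$. Let $v_{k,a}=(M_a\psi)^{\otimes k}$ for regular $a$, and $v_{k,a}=0$ otherwise. For regular $a$, (4) gives
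$$\|v_{k,a}\|^2=r_a^k\le e^{2+|\langle a,\theta\rangle|}.$$
By (3), $\mathbb E_ae^{2|\langle a,\theta\rangle|}\le2\sqrt e<4$. Hence $\|v\|^2\le1+6e^2<49$.

The only nonzero components of $\Delta v$ are $\delta_{1,a}=-\psi$ for irregular $a$. So $\|\Delta v\|$ is negligible.

A term of $\mathcal E(v)$ vanishes unless exactly one of $a,a'$ is regular, and then it is $O(e^{|\langle a,\theta\rangle|})$. By Cauchy–Schwarz, $\mathcal E(v)=O(d\sqrt{dL\eta/p})$. Each $v_{s,a}$ is symmetric, so
$$\|(I-\Pi)v\|\le\eta^{-1/8}\sqrt{\mathcal E(v)},$$
which is negligible. Therefore $\|Kv\|$ is negligible.

Let $Q$ project onto the right singular vectors of $K$ with singular value at most $\tau/2$. Then
$$1=\langle\varnothing|v\rangle\le7\,\|Q|\varnothing\rangle\|+2\|Kv\|/\tau .$$
The last term is negligible. So each run in Step 3 accepts with probability at least $1/60$.

**Correctness in case (b).** We claim that every $v$ in the range of $\Pi$ satisfies
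$$|v_0|\le O(s)\|\Delta v\|+\|v\|/100. \tag{5}$$

By symmetry, assume $\theta_\ell\ge\beta$. Put $\sigma_\ell^2=\mathbb Ez_\ell^2$ and $J=\lceil L\beta/\theta_\ell\rceil$. Then $J\le L$ and $\sigma_\ell^2J\le2\sigma^2L$.

Draw $a^0$ from the law of $a$ conditioned on $a_\ell=0$, and put $a^t=a^0+te_\ell$. Every nonnegative function $g$ satisfies
$$\mathbb Eg(a^0)\le2\,\mathbb E_ag(a),\qquad \mathbb E\sum_{t=0}^Jg(a^t)\le\frac{2L}p\,\mathbb E_ag(a). \tag{6}$$
Call $a^0$ *good* if $\langle a^0,\theta\rangle\ge0$ and $a^0,\dots,a^J$ are all regular. By symmetry and (6), this has probability at least $1/3$. For good $a^0$, (4) gives
$$r_{a^t}\ge1+\frac{t\theta_\ell}{3s}-\eta. \tag{7}$$

Define
$$\phi_a=M_a\psi/r_a,\qquad h_{k,a}=\langle\phi_a^{\otimes k},v_{k,a}\rangle .$$
Thus $h_{0,a}=v_0$. On a good path, $\|\phi_a\|=r_a^{-1/2}\le1+1/s$. We follow $h$ first from level $0$ to level $s$, and then from $a^0$ to $a^J$.

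*Changing the level.* Since $\langle M_a\phi_a,\psi\rangle=1$,
$$h_{k,a}-h_{k-1,a}=\langle\phi_a^{\otimes(k-1)}\otimes M_a\phi_a,\ \delta_{k,a}\rangle .$$
By (2), $\|M_a\phi_a\|\le9$. So this difference is $O(\|\delta_{k,a}\|)$.

*Changing $a$.* Let $a=a^t$ and $a'=a^{t+1}$, and put $g=w_{a'}/r_{a'}-w_a/r_a$. Then $\mathbb Eg=0$, so $g\psi\perp\psi$. By (1) and (2), $\|g\psi\|\le20\sigma_\ell/s$. Moreover,
$$T_{aa'}^\dagger\phi_{a'}^{\otimes s}=(\phi_a+M_a^{-1}g\psi)^{\otimes s}.$$

Expand the difference between this tensor and $\phi_a^{\otimes s}$ as a telescoping sum of $s$ terms. Each term has one factor $M_a^{-1}g\psi$ and $s-1$ factors of norm $1+O(1/s)$. Since $v_{s,a}$ is symmetric, we may move the special factor to the last position when taking the inner product with $v_{s,a}$. Each term then contributes
$$\langle y\otimes M_a^{-1}g\psi,\ v_{s,a}\rangle=\langle y\otimes g\psi,\ v_{s-1,a}\otimes\psi+\delta_{s,a}\rangle=\langle y\otimes g\psi,\ \delta_{s,a}\rangle$$
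for some $y$ with $\|y\|=O(1)$. Summing the terms gives
$$|h_{s,a'}-h_{s,a}|=O\big(\sigma_\ell\|\delta_{s,a}\|+\|v_{s,a'}-T_{aa'}v_{s,a}\|\big).$$

*The endpoint.* By (7), $r_{a^J}\ge1+L\beta/(4s)$. Since $L\beta\le s$,
$$|h_{s,a^J}|\le r_{a^J}^{-s/2}\|v_{s,a^J}\|\le e^{-L\beta/10}\|v_{s,a^J}\| .$$

Add these three estimates and average over good $a^0$. Cauchy–Schwarz and (6) give
$$|v_0|=O\left(\Big(s+\sigma_\ell\sqrt{JL/p}\Big)\|\Delta v\|+\frac L{\sqrt p}\sqrt{\mathcal E(v)}+e^{-L\beta/10}\sqrt{L/p}\,\|v\|\right).$$
In the first term, $\sigma_\ell\sqrt{JL/p}=O(\sigma Ld^{1/4})=O(s)$. The second term is a negligible multiple of $\|v\|$, because $\mathcal E(v)\le\eta^{1/4}\|v\|^2$. The third is an arbitrarily small multiple of $\|v\|$ when $C_1$ is large. This proves (5).

Applying (5) to $\Pi v$ shows that $|v_0|\le O(s)\|Kv\|+\|v\|/100$ for every $v$. Take $v$ to be the projection of $|\varnothing\rangle$ onto singular values at most $\tau$. Then $v_0=\|v\|^2$ and $\|Kv\|\le\tau\|v\|$. By the choice of $\tau$, we get $\|v\|\le1/50$.

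Each run in Step 3 therefore accepts with probability at most $50^{-2}+10^{-4}=1/2000$. Step 4 distinguishes this from $1/60$.

**Complexity.** Step 1 costs $O(1+1/\sigma)=O(1/\beta)$ by Lemma 2.3. Steps 2 and 3 cost $O(s)$ by Lemmas 2.4 and 2.5. ∎

**From one vector to a collection.** As observed in [LRR14, GXZL26], a small change in a mean can be expensive in $\ell_1$. This happens for features with small mean. The parameter $\sigma$ handles features whose mean is at least about $d^{-1/2}$. The remaining features have such small total variance that we can afford to estimate their averages.

Let $\bar D=\frac1m\sum_iD_i$. A code for it uses one query.

**Algorithm 2: VectorMeans$(O_A,\epsilon)$**

1. From samples of $\bar D$, compute dyadic $\hat c_j\in[c_j,8c_j]$. Let $S=\{j:\hat c_j\le d^{-1/2}\}$.
2. For each $(c,\beta)$ in Lemma 2.2(I) with $c>d^{-1/2}$, search for an index $i$ on which ZeroMean rejects. Use $\sigma^2=3c$ and the $2d$-dimensional vector
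$$z_j=\mathbf 1_{\hat c_j=c}\,\big(F_j(X)-F_j(\bar X)\big),$$
where $X\sim D_i$ and $\bar X\sim\bar D$ are independent.
3. If $S\neq\emptyset$, compute $c'_j\in[\bar f_j+\alpha/4,\ \bar f_j+\alpha/2]$ for all $j\in S$. Put $\kappa=\alpha\sqrt d$.
4. If $S\ne\emptyset$, then for each $(t,\lambda)$ in Lemma 2.2(II), search for a pair $(i,j)$ with $j\in S$ that fails the following test. Estimate $(\mathbb E_{D_i}\min\{1,\lambda F_j\})^{1/2}$ within $\sqrt{t\kappa}/12$. The pair fails if the estimate exceeds $(\lambda c'_j)^{1/2}+\sqrt{t\kappa}/8$.
5. **Reject** if any search succeeds. Otherwise **accept**.

Each search uses Lemma 2.3, with $q$ equal to the fraction in Lemma 2.2, capped at one.

**Theorem 3.2.** *For $0\le\gamma\le\gamma_0$, testing $\gamma$-similar means takes $\tilde O(\min\{d^{1/4}/\epsilon,\ 1/\epsilon^2\})$ queries to $O_A$. The second bound is attained by a classical tester.*

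*Proof.* There are polylogarithmically many estimates and searches at the top level. We repeat each enough times that all succeed together with probability at least $2/3$.

**Correctness.** In Step 2, let $\theta_j=\mathbb Ez_j$. For $\hat c_j=c$ we have $\theta_j=f_{ij}-\bar f_j$ and
$$\mathbb Ez_j^2\le f_{ij}+\bar f_j\le2c+\theta_j. \tag{8}$$

Suppose the means are $\gamma$-similar. Then $|\theta_j|\le\gamma_0$. For small $c_0$, (8) shows that Theorem 3.1(a) applies to every $i$. In Step 4,
$$\mathbb E_{D_i}\min\{1,\lambda F_j\}\le\lambda f_{ij}\le\lambda c'_j .$$
So the algorithm accepts.

Suppose the collection is $\epsilon$-far. In case (I), each index in question has a feature with $\theta_j\ge\beta$. Since $\beta\le c$, (8) gives $\mathbb Ez_j^2\le3c\,\theta_j/\beta$. So Theorem 3.1(b) applies, and a search in Step 2 succeeds.

In case (II), every $j\in S$ has $\alpha\le c_j\le d^{-1/2}$. Thus $\kappa\le1$ and $c_j\ge c'_j(1+\kappa/2)$. Write $P=\mathbb E_{D_i}\min\{1,\lambda F_j\}$ and $P'=\lambda c'_j$. Each pair in question satisfies
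$$P\ge P'+\frac{\kappa P'+t}2\ge\Big(\sqrt{P'}+\frac{\sqrt{t\kappa}}4\Big)^2 .$$
So a search in Step 4 succeeds.

**Complexity.** Since $c_j\ge\alpha$, Step 1 needs $\tilde O(1/\epsilon)$ samples by the Chernoff bound.

In Step 2 we have $\sqrt c\,d^{1/4}\ge1$ and $\beta=\Omega(\epsilon)$. Each search costs
$$\tilde O\left(\frac{\sqrt c\,d^{1/4}}\beta\Big(1+\sqrt{\frac\beta{\epsilon c}}\Big)\right)=\tilde O\Big(\frac{d^{1/4}}\epsilon\Big).$$

In Step 3, the covariance matrix of $(F_j)_{j\in S}$ under $\bar D$ has trace at most $\sum_{j\in S}\bar f_j\le2\sqrt d$. By Lemma 2.4, this step costs $\tilde O(d^{1/4}/\epsilon)$.

Each search in Step 4 costs
$$\tilde O\left(\sqrt{\frac{dt}\epsilon}\cdot\frac1{\sqrt{t\kappa}}\right)=\tilde O\Big(\frac{d^{1/4}}\epsilon\Big).$$

**The classical tester.** Compute the $\hat c_j$ as before and take $S=\emptyset$, so that a far collection satisfies (I). For each $(c,\beta)$, choose $\tilde O(1+\beta/(\epsilon c))$ random indices. For each index, draw $\tilde O(c/\beta^2)$ samples of $z$, and reject if some empirical mean exceeds $\beta/2$.

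For a similar collection, $|\theta_j|\le\beta/4$ and the variances are at most $3c$. For a violating feature, $\theta_j\ge\beta$ and the variance is at most $3c\,\theta_j/\beta$. Bernstein's inequality and a union bound give correctness in both cases. The total is $\tilde O(1/\epsilon^2)$ samples. ∎

### 3.2 Lower Bound

Let $P_0$ be uniform on $\{\pm1\}^d$, and let $P_\ell(z)=(1+\beta z_\ell)P_0(z)$ for $\ell\in[d]$. We first consider standard quantum queries to a table $f:[N]\to\{\pm1\}^d$. One query reveals all $d$ coordinates of an entry.

The argument shows that after $T$ queries, only $O(1+\beta^2T^2)$ coordinates have a noticeable likelihood ratio. Each of them contributes $O(\beta^2)$ to the squared error of a step. All the other coordinates together contribute $O(\beta^2)$.

**Lemma 3.3.** *There is an absolute constant $c_1>0$ with the following property. Let $\beta\le c_1$, $d\le\beta^{-4}$ and*
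$$T\le c_1\min\left\{\frac{d^{1/4}}\beta,\ \frac1{\beta^2\log(1/\beta)}\right\}.$$
*For any $N$ and any $T$-query algorithm, let $p_\ell$ be the acceptance probability when the entries of $f$ are independent with law $P_\ell$. Then $|p_\ell-p_0|\le1/5$ for some $\ell\in[d]$.*

*Proof.* **The compressed runs.** Assume $T\ge1$. Give each table entry a register with basis $\{\bot\}\cup\{\pm1\}^d$. For $0\le\ell\le d$, put
$$u_\ell=|\bot\rangle-\sum_z\sqrt{P_\ell(z)}\,|z\rangle,\qquad C_\ell=I-u_\ell u_\ell^\dagger .$$
The reflection $C_\ell$ exchanges $|\bot\rangle$ with $\sum_z\sqrt{P_\ell(z)}|z\rangle$.

Purify the random table and conjugate each entry register by $C_\ell$. Every entry now starts in $|\bot\rangle$. A query at position $x$ applies $C_\ell$ to entry $x$, reads the entry, and applies $C_\ell$ again. Reading does nothing on $\bot$.

The run thus consists of $2T$ applications of $C_\ell$ to the addressed entry. Between them come unitaries that do not depend on $\ell$ and that commute with every diagonal operator on the table. Call a basis state of the table a *record*. Every record that occurs has at most $2T$ entries other than $\bot$.

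Let $\Psi^\ell$ be the final state. It suffices to find $\ell\in[d]$ with $\|\Psi^\ell-\Psi^0\|\le1/10$. Since $\|C_\ell-C_0\|=O(\beta)$, this norm is always $O(\beta T)$. That settles bounded $d$, so we may assume $d$ exceeds a large constant.

**Few coordinates become large.** For a record $R$, let $y_\ell(R)=\beta\sum_{z\in R}z_\ell$, where the sum is over its entries other than $\bot$. Call $\ell$ *large* if $|y_\ell(R)|>1/20$. Let $H$ be the maximum, over all times in the run with $P_0$, of the expected number of large coordinates. We claim that
$$H=O(1+\beta^2T^2). \tag{9}$$

For a unit vector $a\in\mathbb R^d$, let $G$ be diagonal with entries $\exp(\frac12\sum_{z\in R}\langle a,z\rangle)$. It is a tensor product over the table entries. On a single entry,
$$\|G^{\pm1}u_0\|^2=1+\prod_j\cosh a_j\le1+\sqrt e .$$
Hence $\|GC_0G^{-1}\|\le2+\sqrt e<4$. At every time in the run, the record therefore satisfies
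$$\mathbb E\exp\Big(\sum_{z\in R}\langle a,z\rangle\Big)\le4^{4T}\le e^{6T}.$$

Suppose at least $b$ coordinates are large. Then $\sum_{z\in R}\langle a,z\rangle>\sqrt b/(20\beta)$ for one of the at most $(2d)^b$ unit vectors with $b$ entries equal to $\pm b^{-1/2}$. By Markov's inequality, this has probability at most
$$\exp\Big(b\log(2d)+6T-\frac{\sqrt b}{20\beta}\Big).$$
Take $b=\lceil(240\beta T)^2\rceil$, so that $6T\le\sqrt b/(40\beta)$. The hypotheses give $80\beta\sqrt b\log(2d)\le1$ when $c_1$ is small. The probability is then at most $(2d)^{-b}\le1/d$. So $H\le b+1$, which proves (9).

**Comparing the runs.** Let $W_\ell$ be diagonal with entries
$$W_\ell(R)=\min\Big\{2,\ \prod_{z\in R}\sqrt{1+\beta z_\ell}\Big\}.$$
Fix the addressed position $x$ and the record $R'$ of the other entries. This specifies one block of $C_\ell W_\ell-W_\ell C_0$. Put $w=W_\ell(R')\le2$. There are two cases.

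First suppose $|y_\ell(R')|\le1/20+\beta$. The cap is then inactive, whatever entry $x$ contains. With $\chi_\ell=\sum_z\sqrt{P_0(z)}\,z_\ell|z\rangle$, we have
$$W_\ell u_0=w\,u_\ell,\qquad W_\ell u_\ell=w\,(u_0-\beta\chi_\ell).$$
On this block, therefore,
$$C_\ell W_\ell-W_\ell C_0=\beta w\,u_\ell\chi_\ell^\dagger .$$
The vectors $\chi_1,\dots,\chi_d$ are orthonormal. So for any vector $\Phi$ in the block, the squared norms of its images, summed over all $\ell$ in this case, total at most $8\beta^2\|\Phi\|^2$.

Now suppose $|y_\ell(R')|>1/20+\beta$. Then $\ell$ is large whatever entry $x$ contains. On this block $\|W_\ell-wI\|\le2\beta$, so $\|C_\ell W_\ell-W_\ell C_0\|=O(\beta)$.

Summing over the blocks, every state $\Phi$ of the run with $P_0$ satisfies
$$\sum_{\ell=1}^d\|(C_\ell W_\ell-W_\ell C_0)\Phi\|^2=O\big(\beta^2(1+H)\big).$$
The operator $W_\ell$ fixes the initial state and commutes with all the other steps. Telescoping over the $2T$ reflections and using (9), we obtain
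$$\Big(\frac1d\sum_\ell\|\Psi^\ell-W_\ell\Psi^0\|^2\Big)^{1/2}=O\Big(\frac{\beta T(1+\beta T)}{\sqrt d}\Big)=O(c_1). \tag{10}$$

Finally, $\sum_{z\in R}\log(1+\beta z_\ell)$ lies between $y_\ell(R)-2T\beta^2$ and $y_\ell(R)$. So $|W_\ell(R)-1|\le1/20$ when $\ell$ is not large. In all cases $|W_\ell(R)-1|\le1$. Hence
$$\frac1d\sum_\ell\|W_\ell\Psi^0-\Psi^0\|^2\le\frac1{400}+\frac Hd. \tag{11}$$
Here $H/d=O(d^{-1/2})$. By (10) and (11), the root mean square of $\|\Psi^\ell-\Psi^0\|$ over $\ell$ is at most $1/10$. ∎

**Theorem 3.4.** *For $0\le\gamma\le1/2$, every quantum tester for $\gamma$-similar means makes*
$$\Omega\left(\min\left\{\frac{d^{1/4}}\epsilon,\ \frac1{\epsilon^2\log(1/\epsilon)}\right\}\right)$$
*queries to $O_A$. This holds even for product distributions on $\{0,n\}^d$.*

*Proof.* Put $\beta=4\epsilon$. By fixing surplus coordinates to zero, we may assume $d\le\beta^{-4}$.

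For $0\le\ell\le d$, define a collection $\mathcal D^\ell$ as follows. Its first $\lfloor m/2\rfloor$ distributions are the law of $n(\mathbf 1+z)/2$ with $z\sim P_\ell$. The others are a fixed product distribution on $\{0,n\}^d$ with all normalized means equal to $1/2-\gamma$. The collection $\mathcal D^0$ has $\gamma$-similar means. By Lemma 2.1, every other $\mathcal D^\ell$ is at distance at least $\beta/3>\epsilon$.

One query to a table $f$ prepares
$$\frac1{\sqrt N}\sum_x|f(x)\rangle|x\rangle=\sum_z\sqrt{\hat P(z)}\,|z\rangle|\varphi_z\rangle .$$
Here $\hat P$ is the empirical law of the table, and $|\varphi_z\rangle$ is the uniform superposition over $f^{-1}(z)$. These states are orthonormal. Use this circuit, with $z$ relabelled as $n(\mathbf 1+z)/2$, for the first $\lfloor m/2\rfloor$ indices.

As $N\to\infty$, $\hat P$ converges to $P_\ell$ in probability. A rotation by an angle $o(1)$ then turns the circuit into an exact oracle for $\mathcal D^\ell$. The tester's query bound does not depend on $N$, so omitting this rotation changes its acceptance probability by $o(1)$.

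We obtain $p_0-p_\ell\ge1/3-o(1)$ for all $\ell\in[d]$. Lemma 3.3 now gives the bound. ∎

## 4 Results for a Larger Similarity Parameter

This section shows that Theorem 3.2 needs some restriction on $\gamma$. We reduce from the collision problem.

**Lemma 4.1 ([AS04, Kut05]).** *For even $k$, deciding whether $x\in[k]^k$ is one-to-one or two-to-one requires $\Omega(k^{1/3})$ quantum queries.*

**Theorem 4.2.** *For $9\epsilon\le\gamma\le1/2$, every quantum tester for $\gamma$-similar means makes $\Omega(\min\{m,d\}^{1/3}/\epsilon)$ queries to $O_A$.*

*Proof.* Let $k$ be the largest even number not exceeding $\min\{m,d\}$. By Theorem 3.4, we may assume $k$ exceeds a large constant.

After a random permutation of the positions, a two-to-one string has at least $k/8$ collisions between its two halves, with probability $1-O(1/k)$. So the following promise problem still requires $\Omega(k^{1/3})$ queries: distinguish one-to-one strings from two-to-one strings with at least $k/8$ such collisions.

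**The collection.** Put $\beta=9\epsilon$. To position $i$ associate the product distribution on $\{0,n\}^d$ whose $j$-th normalized mean is
$$\frac12\pm\Big(\frac{\gamma-\beta}2+\beta\,\mathbf 1_{j=x_i}\Big).$$
The sign is plus for $i\le k/2$ and minus otherwise. Repeat each distribution $\lfloor m/k\rfloor$ times. Give the remaining indices a fixed distribution with all means $1/2$.

If $x$ is one-to-one, the means are $\gamma$-similar. A collision between the halves gives a pair whose means differ by $\gamma+\beta$. By Lemma 2.1, the other strings give collections at distance at least $\beta/8>\epsilon$.

**The oracle.** For position $i$, prepare $d$ qubits in register 3 with means $\frac12\pm\frac{\gamma-\beta}2$. Rotate qubit $x_i$ by a further angle $\pm\vartheta$, and write the resulting sample into register 2. All means lie in $[1/8,7/8]$, so $\vartheta=O(\beta)$. Each block of $O_A$ belonging to position $i$ thus has the form
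$$\cos\vartheta\,V_i+\sin\vartheta\,V_{i,x_i},$$
where $V_i$ is a fixed unitary and $V_{i,x_i}$ is a unitary that depends only on $i$ and $x_i$.

**The bound.** The adversary bound is tight [LMR+11], so the promise problem has an adversary matrix $\Gamma$ with $\|\Gamma\|=1$ and $\max_i\|\Gamma_i\|=O(k^{-1/3})$. Here $\Gamma_i$ keeps the entries $(x,x')$ with $x_i\ne x'_i$.

Run the tester on the superposition of inputs given by a principal eigenvector of $\Gamma$. The expectation of $\Gamma$ on the input register starts at $1$ and must end at most $2\sqrt2/3$ [HLS07]. A query changes it by at most the norm of the commutator of $\Gamma$ with the query.

Both $\Gamma$ and $\Gamma_i$ commute with $V_i$, and $\Gamma-\Gamma_i$ commutes with the input-controlled unitary $V_{i,x_i}$. So that norm is at most
$$2\sin\vartheta\,\max_i\|\Gamma_i\|=O(\epsilon k^{-1/3}).$$
Hence $\Omega(k^{1/3}/\epsilon)$ queries are needed. ∎

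## 5 Conclusions

Up to logarithmic factors, testing equal means of $d$-dimensional distributions takes $\min\{d^{1/4}/\epsilon,1/\epsilon^2\}$ quantum queries, while the classical complexity is $1/\epsilon^2$. The speedup of [GXZL26] therefore shrinks by a factor of $d^{1/4}$ and ends at $d\approx\epsilon^{-4}$. Methods based on estimating the means lose it already at $d\approx\epsilon^{-2}$.

We have not determined the complexity for $\gamma>\gamma_0$. For large $m$ and $\gamma\ge9\epsilon$, Theorem 4.2 shows that the dependence on $d$ must be worse. For $m=2$, the bound $d^{1/4}/\epsilon$ may still be attainable. It also remains open whether Algorithm 1 can be implemented with a number of gates polynomial in $d$ and $1/\epsilon$.
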